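# Sharp limits on improved estimation of ordered variances in normal scale mixtures with unknown dependence between the mixing variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bajpai and Patra (2026) improve the best affine equivariant estimator (BAEE) of two ordered variances when both normal samples are scaled by one mixing variable. We determine how much improvement can be kept when the samples have two mixing variables, with the same known law but an unknown joint law. Gains are measured at a fixed variance ratio, uniformly in the means and the overall scale. We assume a positive continuous mixing density and a finite risk for the BAEE. For the smaller variance we also assume an exponential upper tail and an inverse moment of order greater than one.

Let the residual degrees of freedom $m_1,m_2$ tend to infinity. Among estimators that are never worse than the BAEE, the best gain for the larger variance is asymptotic to an explicit multiple of $m_2^{-2}$, under both squared error and entropy loss. For the smaller variance it is asymptotic to an explicit multiple of $(m_1\ln m_1)^{-2}$ under entropy loss, and it is eventually exactly zero under squared error loss. For the multivariate $t$ distribution with $\nu\to\infty$ degrees of freedom, this last gain disappears at $m_1=(e/2)^{\nu/2+o(\nu)}$.

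**Keywords:** Ordered variances, scale mixtures, coupling, entropy loss, squared error loss, multivariate $t$ distribution.

## 1 Introduction

An experimenter may know that one instrument is at least as precise as another, while the precision of both changes with operating conditions. A scale mixture describes these conditions by a random factor. If the instruments are used in different places or on different days, their factors may have the same distribution without being equal. Each factor is drawn only once and is confounded with the corresponding variance, so the dependence between them is hard to check. One would like to use the ordering without specifying this dependence.

Improved estimation of a normal variance goes back to Stein (1964), Brown (1968), Brewster and Zidek (1974) and Strawderman (1974). Rukhin (1992) studied the asymptotic size of such improvements. Kubokawa and Saleh (1994) treated ordered parameters of independent populations. Hamura and Kubokawa (2023) showed that a truncated estimator of the smaller of two means remains an improvement over broad classes of independent errors. Garg and Misra (2021, 2023) allowed a specified bivariate error law, and observed that the direction of improvement can depend on the correlation.

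For one scale mixture, Petropoulos and Kourouklis (2005), Maruyama and Strawderman (2013) and Kourouklis (2026) obtained improvements that persist over families of mixing laws. Ordered scales in exponential mixtures were studied by Petropoulos (2017) and Mondal and Patra (2025). The closest work is Bajpai and Patra (2026), who derived Stein-type and Brewster–Zidek-type estimators for two normal mixtures with a common mixing variable. We ask how far their dominance results can be extended when that assumption is removed.

Let $\mathcal Q$ be the set of joint laws, or *couplings*, of $(\tau_1,\tau_2)$ with both marginals equal to a known law $\Pi$. Given $(\tau_1,\tau_2)\sim Q\in\mathcal Q$, we observe independent statistics
$$X_1\sim N_p\Big(\theta_1,\frac{\sigma_1^2}{\tau_1}I\Big),\quad X_2\sim N_q\Big(\theta_2,\frac{\sigma_2^2}{\tau_2}I\Big),\quad S_i\sim\frac{\sigma_i^2}{\tau_i}\chi^2_{m_i}\quad(i=1,2),$$
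where $\sigma_1\le\sigma_2$. The model of Bajpai and Patra is the coupling $Q_0$ under which $\tau_1=\tau_2$.

A nonnegative estimator $\delta$ of $\sigma_i^2$ incurs the loss $L(\delta/\sigma_i^2)$. We index the two losses by $r$:
$$\text{entropy }(r=1):\ L(y)=y-\ln y-1,\qquad \text{squared error }(r=2):\ L(y)=(y-1)^2.$$
Of the following conditions on $\tau\sim\Pi$, (A) is assumed throughout and (B) only where stated.

**(A)** $\Pi$ has a positive continuous density $\pi$ on $(0,\infty)$, and $E\tau^{-r}<\infty$. If $r=1$, also $E|\ln\tau|<\infty$.

**(B)** For some $\beta,\eta>0$, $\ln\pi(y)\sim-\beta y$ as $y\to\infty$, and $E\tau^{-1-\eta}<\infty$.

Put
$$\alpha=\frac{E\tau^{1-r}}{E\tau^{-r}},\quad v_i=\frac2{m_i+2r-2},\quad A_i=\frac\alpha{\tau_i},\quad B_i=\frac{v_i\tau_iS_i}{2\sigma_i^2},\quad Y_i=A_iB_i.$$
Then $B_i\sim(v_i/2)\chi^2_{m_i}$, and $B_1$, $B_2$ and $(A_1,A_2)$ are independent. With $A=\alpha/\tau$ we have
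$$\kappa:=EA^r=EA^{r-1}\le1.$$
Minimizing the risk over multiples of $S_i$ gives the BAEE
$$\delta_{0i}=\frac{\alpha S_i}{m_i+2r-2}=\sigma_i^2Y_i.$$
Its risk is a finite constant that does not depend on $Q$.

Let $t=\ln(\sigma_2^2/\sigma_1^2)\ge0$. The *gain* of $\delta$ is
$$G(\delta;t,Q)=\inf_{\theta_1,\theta_2,\sigma_1}\{R(\delta_{0i})-R(\delta)\},$$
where the risks $R$ are computed with $t$ and $Q$ fixed. This measures the value of the ordering. Improvements that vanish as $\|\theta_i\|\to\infty$, such as Stein's, are not counted.

Call $\delta$ *safe* if $G(\delta;t,Q)\ge0$ for all $t\ge0$ and $Q\in\mathcal Q$. The most that a safe estimator can gain in the model of Bajpai and Patra is
$$\Gamma_i=\sup_{\delta\text{ safe}}\ \sup_{t\ge0}\ G(\delta;t,Q_0).$$
We prove the following.

| Loss | $\Gamma_1$, under (B), as $m_1\to\infty$ | $\Gamma_2$, as $m_1,m_2\to\infty$ |
|---|---|---|
| Entropy | $\sim 2\alpha^2\beta^2/(m_1\ln m_1)^2$ | $\sim 2/m_2^2$ |
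| Squared error | $=0$ for all large $m_1$ | $\sim16\kappa/m_2^2$ |

Explicit estimators approach these constants at $t=0$ under all couplings simultaneously. For comparison, when $m_1=m_2=m$, the estimators in Corollaries 2.3 and 3.3 of Bajpai and Patra gain at least a multiple of $1/m$ under $Q_0$. We show that any estimator which dominates under $Q_0$ with such a gain must lose at least a multiple of $m^{-1/2}$ under another coupling, and that this order is sharp.

Section 2 develops general bounds. Sections 3 and 4 treat $\sigma_1^2$ and $\sigma_2^2$. Section 5 applies the results to the multivariate $t$ distribution.

## 2 General bounds on the risk improvement

Fix $i$ and let $j$ be the other index. Write $m=m_i$, $v=v_i$, $B=B_i$ and $\varepsilon=(-1)^i$. In this section $C$ denotes constants depending at most on $\Pi$. Let
$$D=\ln(A_2/A_1),\qquad W=\ln(B_2/B_1),\qquad U=\ln(\delta_{02}/\delta_{01})=t+D+W.$$
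The equivariant estimators $\delta_\varphi=\varphi(U)\delta_{0i}$ have risks depending only on $(t,Q)$. The Hunt–Stein argument (see Kiefer, 1957) reduces our problem to them.

**Lemma 2.1.** *If $G(\delta;0,Q_0)>-\infty$, there is a $\varphi$ such that $G(\delta_\varphi;t,Q)\ge G(\delta;t,Q)$ for all $t$ and $Q$.*

**Proof:** Write $\delta=\delta_{0i}\psi(X,\ln\delta_{0i},U)$ with $X=(X_1,X_2)$. For $\theta=(\theta_1,\theta_2)$ and $y=\ln\sigma_i^2$,
$$(X,\ln\delta_{0i})=(\theta+e^{y/2}Z,\ y+\ln Y_i),$$
where the law of $(Z,Y_i,U)$ depends only on $(t,Q)$. As a function of $(\theta,y)$, this map preserves Lebesgue measure. On the event $\mathcal E_T=\{\|Z\|+|\ln Y_i|\le T\}$, the image of
$$\mathcal K_n'=\{\|\theta\|\le e^n+Te^{(n+T)/2},\ |y|\le n+T\}$$
contains $\mathcal K_n=\{\|x\|\le e^n\}\times[-n,n]$. The ratio of the volumes of these sets tends to one.

Let $\varphi_n(U)$ be the average of $\psi(\cdot,\cdot,U)$ over $\mathcal K_n$. Averaging the risk over $\mathcal K_n'$ and using Jensen's inequality gives
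$$E[1_{\mathcal E_T}L(Y_i\varphi_n(U))]\le\frac{|\mathcal K_n'|}{|\mathcal K_n|}\sup_{\theta,y}R(\delta).\tag{2.1}$$
Take $(t,Q,T)=(0,Q_0,1)$. Then (2.1) bounds $\varphi_n$ in $L^1$ of the finite measure $P(\mathcal E_1,U\in\cdot)$, which is equivalent to Lebesgue measure. By Komlós (1967), an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere. Call the limit $\varphi$.

Since $U$ has a density under every $(t,Q)$, convexity and Fatou's lemma give $E[1_{\mathcal E_T}L(Y_i\varphi(U))]\le\sup_{\theta,y}R(\delta)$. Let $T\to\infty$. ∎

Now fix $\varphi$ and write $G(t,Q)$ for the gain of $\delta_\varphi$. Put $h=2(\varphi^{r/2}-1)$. Direct substitution shows that
$$L(y)-L(y\varphi)=-(y^r-y^{r-1})h-\tfrac14y^rh^2-\zeta(h),\tag{2.2}$$
where $\zeta(h)=h-2\ln(1+h/2)\ge0$ if $r=1$, and $\zeta=0$ if $r=2$. Define
$$f(t)=\varepsilon E[B^{r-1}h(t+W)],\qquad N(t)=E\big[\tfrac14B^rh(t+W)^2+\zeta(h(t+W))\big],$$
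and $s(a)=\varepsilon a^{r-1}(a-1)$. Note that $Es(A)=0$.

The next proof uses the differential inequality method of Hodges and Lehmann (1951).

**Lemma 2.2.** *Let $m\ge4$ and suppose $G(t,Q_0)\ge0$ for all $t\ge0$. Then $f\in C^3[0,\infty)$, $f$ is nonincreasing, and $f(\infty)=0$. With $u=-f'$ and $M=\sup u$, the following hold.*

*(i) $G(t,Q_0)=\kappa\{vu(t)-N(t)\}$, and $N\ge(1-C\sqrt v)f^2/(2r)$.*

*(ii) $M\le C$, $f^2\le8vM$ and $|f'''|\le C\sqrt M/v$.*

*(iii) If $t+D\ge0$ almost surely under $Q$, then*
$$G(t,Q)\le E\big[vA_i^r\,u(t+D)-s(A_i)f(t+D)\big].$$

**Proof:** The risk is finite, so $N(t)<\infty$ for every $t\ge0$. Put $k=1/v$ and $w(z)=e^{k(z-e^z)}$. Up to a constant factor,
$$f(t)=E\int h(\varepsilon(z-\ln B_j))\,w(z-\varepsilon t)\,dz.$$
We have $w^{(n)}(z)=P_n(e^z)w(z)$ for polynomials $P_n$, with
$$P_1(b)=k(1-b),\qquad P_3(b)=k^3(1-b)^3-3k^2b(1-b)-kb.$$
By Cauchy–Schwarz, every polynomial $P$ satisfies
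$$E[B^{r-1}|h(t+W)P(B)|]\le2\sqrt{N(t)}\,\{E[B^{r-2}P(B)^2]\}^{1/2}<\infty.$$
Together with $w(z+y)\le e^{ky}w(z)$ for $y\ge0$, this justifies three differentiations under the integral on any compact subinterval of $[0,\infty)$. Gamma moments give $E[B^{r-2}P_n(B)^2]\le Ck^n$ for $n=1,3$. Hence
$$vu=E[B^{r-1}(1-B)h(t+W)],\qquad |u|\le C\sqrt{N/v},\qquad|f'''|\le C\sqrt{N/v^3}.\tag{2.3}$$

In (2.2), take $y=Y_i$ and use
$$Y_i^r-Y_i^{r-1}=A_i^rB^{r-1}(B-1)+\varepsilon s(A_i)B^{r-1}.$$
Conditioning on $(A_1,A_2)$ gives the identity in (i). Dropping the last two terms of (2.2) gives (iii).

Cauchy–Schwarz, Jensen's inequality and $EB^{r-2}\le(1-v)^{-1}$ now yield
$$vu\ge N\ge\tfrac14(1-v)f^2+\zeta(\varepsilon f)\ge f^2/8.\tag{2.4}$$
Thus $f$ is nonincreasing, and $(1/f)'\ge1/(8v)$ wherever $f\ne0$. A negative value of $f$ would force $1/f$ to reach zero at a finite $t$. So $f\ge0$, and the same inequality gives $f(\infty)=0$.

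Part (ii) follows from (2.3) and (2.4). The bound in (i) follows from (2.4), from $f\le C\sqrt v$, and, for $r=1$, from $\zeta(y)\ge y^2/4-|y|^3/12$. ∎

We next construct couplings that exchange nearby values of the mixing variable. Let $I=[a_0,a_0e^{2\ell}]$ be an interval on which $s>0$. Let $b(I)$ be the minimum of the density of $\ln A$ on $\ln I$, and put
$$\omega(I)=\tfrac12\ell\,b(I)\min_Is,\qquad\gamma(I)=\max_{a\in I}\ \varepsilon\Big(r+\frac1{a-1}\Big).$$
Write $\Lambda=\sup_{t,Q}\max\{0,-G(t,Q)\}$ for the largest excess risk.

**Lemma 2.3.** *Assume the conditions of Lemma 2.2, and let $0<d\le\ell$. There is a coupling with $D\in\{-d,0,d\}$, and with $A_i\in I$ whenever $D\ne0$, for which the weights $\omega_\pm=E[s(A_i);D=\pm d]$ satisfy*
$$\omega_-\ge\omega(I),\qquad \omega_+\le e^{\gamma(I)d}\omega_-.$$
*Moreover, for all $t\ge0$,*
$$\omega_-\{f(t)-f(t+d)\}\le\omega_+\{f(t+d)-f(t+2d)\}+vE[A_i^ru(t+d+D)]+\Lambda.\tag{2.5}$$
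*In particular,*
$$f(t)-f(t+d)\le e^{\gamma(I)d}\{f(t+d)-f(t+2d)\}+\frac{vM+\Lambda}{\omega(I)}.\tag{2.6}$$

**Proof:** Let $J$ be the half of $\ln I$ for which $J+\varepsilon d\subset\ln I$. Let $\mu$ have density $b(I)/2$ on $J$. Give $(\ln A_i,\ln A_j)$ mass $\mu(dz)$ at each of $(z,z+\varepsilon d)$ and $(z+\varepsilon d,z)$. This uses the same part of each marginal, of density at most $b(I)$. Put the remaining mass on the diagonal.

The two exchanged pairs have $D=-d$ and $D=d$ respectively, so
$$\omega_-=\int s(e^z)\,\mu(dz),\qquad\omega_+=\int s(e^{z+\varepsilon d})\,\mu(dz).$$
The bounds on the weights follow because $as'(a)/s(a)=r+1/(a-1)$. Finally, apply Lemma 2.2(iii) at $t+d$ and use $Es(A)=0$. ∎

The gain involves the derivative of $f$, whereas (2.6) controls its increments. Exchanges of many different sizes connect the two.

**Lemma 2.4.** *Under the conditions of Lemma 2.2, if $0<2d_0\le d_1\le1/3$, then for all $t\ge0$,*
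$$u(t)\le\frac{f(t)-f(t+d_1)}{d_1}+C\Big\{d_1M+\frac{vM+\Lambda}{d_0}+\frac{d_0^2\sqrt M}v\Big\}.$$

**Proof:** Decreasing $d_0$ by a factor less than two, we may assume that $d_1/d_0$ is a power of two. Put $\bar u(d)=\{f(t)-f(t+d)\}/d$. Apply (2.6) with $I=[1/4,1/2]$ if $i=1$, and with $I=[2,4]$ if $i=2$. Since $0\le f(t+d)-f(t+2d)\le dM$, we get
$$\bar u(d)-\bar u(2d)=\frac{f(t)-2f(t+d)+f(t+2d)}{2d}\le C\Big\{dM+\frac{vM+\Lambda}d\Big\}.\tag{2.7}$$
Taylor's formula gives
$$u(t)\le\bar u(d_0)+\{\bar u(d_0)-\bar u(2d_0)\}+d_0^2\sup|f'''|.$$
Bound the first term by summing (2.7) over $d=d_0,2d_0,\dots,d_1/2$. Bound the second by (2.7) and the third by Lemma 2.2(ii). ∎

**Theorem 2.5.** *Let $I_m$ be intervals as above, with a fixed $\ell$, and put $\gamma_m=\gamma(I_m)$. Suppose that, for some $\eta>0$ and all large $m$,*
$$\omega(I_m)\ge m^{-1+\eta},\qquad\eta/\ln m\le\gamma_m\le1/\eta.$$
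*Then, as $m\to\infty$, uniformly in $m_j$,*
$$\Gamma_i\le(1+o(1))\,\frac{2\kappa r\gamma_m^2}{m^2}.$$

**Proof:** By Lemma 2.1 it suffices to consider a safe $\delta_\varphi$, so that $\Lambda=0$. All error terms below are uniform in $\varphi$, $t$ and $m_j$.

Let $d=(\ln m)^{-2}$, $T=\lceil(\ln m)^4\rceil$ and $\Delta_n=f(t+nd)-f(t+(n+1)d)$. The $\Delta_n$, $n\ge0$, are nonnegative and sum to $f(t)$. By (2.6),
$$\Delta_{n-1}-\Delta_n\le(e^{\gamma_md}-1)\Delta_n+vM/\omega(I_m).$$
Some $n\in\{1,\dots,T\}$ has $\Delta_n\le f(t)/T$. Summing up to that index gives
$$\frac{\Delta_0}d\le\Big(\frac{e^{\gamma_md}-1}d+\frac1{Td}\Big)f(t)+\frac{TvM}{d\,\omega(I_m)}=(1+o(1))\gamma_mf(t)+o(1)M.$$

Apply Lemma 2.4 with $d_1=d$ and $d_0=v^{4/5}$. Its last error term is $v^{3/5}\sqrt M\le v^{1/10}M+v^{11/10}$, and $v^{11/10}=o(v\gamma_m^2)$. Therefore
$$u(t)\le(1+o(1))\gamma_mf(t)+o(1)(M+v\gamma_m^2).$$
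Taking the supremum over $t$ and using $f\le\sqrt{8vM}$ gives $M=O(v\gamma_m^2)$. Lemma 2.2(i) then yields
$$\kappa^{-1}G(t,Q_0)\le(1+o(1))v\gamma_mf(t)-(1-o(1))\frac{f(t)^2}{2r}+o(v^2\gamma_m^2).$$
The maximum over the value of $f(t)$ is $(1+o(1))rv^2\gamma_m^2/2$, and $v\sim2/m$. ∎

The same lemmas give the cost of insisting on a gain of order $1/m$.

**Theorem 2.6.**

*(i) For each $c>0$ there is a $c'>0$ such that the following holds for all large $m$ and every $m_j$. Suppose $G(\delta;t,Q_0)\ge0$ for all $t$, and $G(\delta;t,Q_0)\ge c/m$ for some $t$. Then $\inf_{t,Q}G(\delta;t,Q)\le-c'/\sqrt m$.*

*(ii) If $m_1=m_2=m$ is large, some estimator satisfies these hypotheses with a fixed $c>0$ and has $G\ge-C/\sqrt m$ for all $t$ and $Q$.*

**Proof:** (i) Pass to $\delta_\varphi$ by Lemma 2.1. Lemma 2.2(i) gives $M\ge c/2$. Lemma 2.4 with $d_1=\eta$ and $d_0=\eta\sqrt v$, together with Lemma 2.2(ii), gives
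$$\frac c2\le C\Big\{\eta+\frac{\sqrt v}\eta+\frac\Lambda{\eta\sqrt v}\Big\}.$$
Choose $\eta$ small and then $m$ large.

(ii) The sum $B_1+B_2$ is independent of $W$. Hence, under $Q_0$, the conditional risk given $U$ equals a constant plus $\tilde\kappa L(\varphi/\varphi_t)$, where $\kappa/2\le\tilde\kappa\le\kappa$ and
$$\varphi_t(U)=\frac{m+2r-2}{2m+2r-2}\big(1+e^{-\varepsilon(U-t)}\big).$$
Following Brown (1968), use a two-valued rule. Put $\varphi=1+\varepsilon\sqrt v$ when $\varepsilon(\varphi_0-1)\ge\sqrt v$, and $\varphi=1$ otherwise. Since $\varepsilon\varphi_t$ increases with $t$, $\varphi$ always lies between $1$ and $\varphi_t$. So the conditional gain is nonnegative.

At $t=0$, the event $\sqrt v\le\varepsilon(\varphi_0-1)\le2\sqrt v$ has probability bounded away from zero, by the central limit theorem. On it the conditional gain is at least a fixed multiple of $v$. Finally $|h|\le C\sqrt v$, so (2.2) gives $|G(t,Q)|\le C\sqrt v$. ∎

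**Remark 2.1.** For $m_1=m_2$, the estimators in Corollaries 2.3 and 3.3 of Bajpai and Patra have $\varphi=\min(1,\varphi_0)$ and $\varphi=\max(1,\varphi_0)$ respectively. At $t=0$ they gain at least as much as the two-valued rule, so part (i) applies to them.

## 3 Estimation of $\sigma_1^2$

In this section $v=v_1$. Our estimators shrink the BAEE by a power of a ratio, in the manner of Strawderman (1974).

We use the classical rearrangement inequality (see Cambanis, Simons and Stout, 1976). If $g_1$ is nondecreasing and $g_2$ is nonincreasing, then $Eg_1(A_1)g_2(A_2)\ge Eg_1(A)g_2(A)$ for every coupling, provided the factors and products are integrable.

**Lemma 3.1.** *Let $0<\gamma<1/4$ and $a_\gamma=(r-1+\gamma)/(r+\gamma)$. Whenever the moments involved are finite,*
$$E\big[(Y_1^r-Y_1^{r-1})(Y_1/Y_2)^\gamma\big]\ge EB_1^{r-1+\gamma}\,EB_2^{-\gamma}\,\big\{\kappa v\gamma-E[A^{-1};A<a_\gamma]\big\}.$$

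**Proof:** We have $EB_1^{r+\gamma}=(1+v\gamma)EB_1^{r-1+\gamma}$. So the left side equals
$$EB_1^{r-1+\gamma}\,EB_2^{-\gamma}\,E[g(A_1)A_2^{-\gamma}],\qquad g(a)=\{(1+v\gamma)a-1\}a^{r-1+\gamma}.$$
On $(0,a_*]$, where $a_*=a_\gamma/(1+v\gamma)$, the function $g$ decreases and takes values in $[-1,0]$. It increases afterwards. Thus $g_*(a)=g(\max(a,a_*))$ is nondecreasing, and $0\le g-g_*\le1_{\{a<a_\gamma\}}$. By rearrangement,
$$E[g(A_1)A_2^{-\gamma}]\ge E[g_*(A)A^{-\gamma}]\ge\kappa v\gamma-E[A^{-\gamma};A<a_\gamma].$$
Finally, $A^{-\gamma}\le A^{-1}$ when $A<a_\gamma$. ∎

### 3.1 Entropy loss

**Theorem 3.2.** *Assume (B) and $r=1$, and put $\lambda=\alpha\beta$. As $m_1\to\infty$, the following hold uniformly in $m_2\ge1$.*

*(i) Fix $0<\lambda'<\lambda$ and put $\gamma=\lambda'/\ln m_1$. The estimator*
$$\delta_1^*=\delta_{01}\exp\{-v\gamma(\delta_{01}/\delta_{02})^\gamma\}$$
*is safe for large $m_1$, and*
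$$\inf_QG(\delta_1^*;0,Q)\ge(1-o(1))\frac{2\lambda'^2}{(m_1\ln m_1)^2}.$$

*(ii) $\Gamma_1\sim2\lambda^2/(m_1\ln m_1)^2$.*

**Proof:** (i) Put $z=v\gamma e^{-\gamma t}$ and $\xi=z(Y_1/Y_2)^\gamma$. The reduction in loss is
$$Y_1(1-e^{-\xi})-\xi\ge(Y_1-1)\xi-\tfrac12Y_1\xi^2.$$
By (B) and Hölder's inequality, there is an $\eta'>0$ for which $E[Y_1(Y_1/Y_2)^{\eta'}]$ is bounded uniformly in $Q$, $m_1$ and $m_2$. Jensen's inequality under the probability measure $Y_1\,dP$ then gives
$$E[Y_1(Y_1/Y_2)^{2\gamma}]\le1+o(1).$$
Also $EB_2^{-\gamma}\ge1$ and $EB_1^\gamma\ge e^{\gamma E\ln B_1}\to1$. Since $a_\gamma<\gamma$, condition (B) gives
$$E[A^{-1};A<a_\gamma]\le\frac1\alpha\int_{\alpha/\gamma}^\infty y\pi(y)\,dy=m_1^{-\lambda/\lambda'+o(1)}=o(v\gamma).$$
By Lemma 3.1, uniformly in $t$ and $Q$,
$$G(\delta_1^*;t,Q)\ge(1-o(1))v\gamma z-(1+o(1))z^2/2.$$
For large $m_1$ this is positive on $0<z\le v\gamma$. At $t=0$ it equals $(1-o(1))v^2\gamma^2/2$.

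(ii) The lower bound follows from (i) on letting $\lambda'\uparrow\lambda$. For the upper bound, fix $\lambda''>\lambda$ and $\ell>0$. Take $I=[a_0,a_0e^{2\ell}]$ with $a_0=\lambda''/\ln m_1$. The density of $\ln A$ at $\ln a$ is
$$(\alpha/a)\pi(\alpha/a)=e^{-(\lambda+o(1))/a}\qquad(a\to0).$$
Hence
$$\omega(I)=m_1^{-\lambda/\lambda''+o(1)},\qquad\gamma(I)=\max_I\frac a{1-a}\sim\frac{e^{2\ell}\lambda''}{\ln m_1}.$$
Apply Theorem 2.5, and let $\ell\downarrow0$ and $\lambda''\downarrow\lambda$. ∎

### 3.2 Squared error loss

Here $s(a)=a(1-a)$ and $\gamma(I)=\max_I(2a-1)/(1-a)$. Thus $\gamma(I)$ is negative for $I\subset(0,1/2)$. This change of sign eventually rules out every gain.

For $0<\ell\le1$, put $I_\ell=[\frac12e^{-3\ell},\frac12e^{-\ell}]$.

**Theorem 3.3.** *Let $r=2$. Suppose that, for some $K\ge1$, the density of $\ln A$ at $\ln a$ is at least $e^{-K/a}$ for all $0<a\le1/2$. There is a $c_\ell>0$, depending only on $\ell$, such that if*
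$$v\le c_\ell\min\{b(I_\ell),1/K\},\tag{3.1}$$
*then, for every $m_2$, each safe $\delta_\varphi$ equals the BAEE almost surely, and $\Gamma_1=0$. In particular, under (B) these conclusions hold for all large $m_1$.*

**Proof:** Suppose $\delta_\varphi$ is safe and $\varphi\ne1$ on a set of positive measure. Then $N>0$, so $u>0$ and $f>0$ on $[0,\infty)$. Put
$$F(t)=\int_t^{t+\ell}f(y)\,dy,\qquad\rho(t)=\frac{f(t)}{F(t)},\qquad\rho_*=\inf_{t\ge0}\rho(t)<\infty.$$
Monotonicity gives $F(t+\ell)\le\ell f(t+\ell)\le F(t)$.

Take any $I=[\bar ae^{-2\ell},\bar a]$ with $\bar a<1/2$. Use (2.5) with $d=\ell$ and integrate over $[t,\infty)$. This gives
$$\omega_-F(t)\le\omega_+F(t+\ell)+vE[A_1^2f(t+\ell+D)].$$
On $I$ we have $a^2\le2\bar a\,s(a)$. So the last expectation is at most $2\bar a\omega_-f(t)+f(t+\ell)$. Dividing by $\omega_-F(t)$, we obtain
$$1\le2\bar av\rho(t)+\Big(e^{\gamma(I)\ell}+\frac v{\ell\,\omega(I)}\Big)\frac{\ell f(t+\ell)}{F(t)}.\tag{3.2}$$
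We apply this inequality to two intervals.

First take $I=I_\ell$, and put $c_1=(1-e^{\gamma(I_\ell)\ell})/2>0$. If $c_\ell$ is small, (3.1) gives $v/(\ell\omega(I_\ell))\le c_1$. Then (3.2) yields
$$v\rho_*\ge c_1.\tag{3.3}$$
Moreover, $-F'/F\ge\rho_*-1/\ell$. Therefore
$$\ell f(t+\ell)\le2F(t+\ell/2)\le4e^{-\ell\rho_*/2}F(t).\tag{3.4}$$

Now take $\bar a=c_1/(4v\rho_*)$, which is at most $1/4$ by (3.3). The density assumption and (3.3) give
$$\omega(I)\ge\tfrac14\ell\bar ae^{-2\ell}\exp(-Ke^{2\ell}/\bar a)\ge e^{-C_1Kv\rho_*},$$
where $C_1$ depends only on $\ell$. Insert this and (3.4) in (3.2), and take the infimum over $t$. Since $2\bar av\rho_*\le1/2$ and $\gamma(I)<0$,
$$\tfrac12\le4\big(1+\ell^{-1}e^{C_1Kv\rho_*}\big)e^{-\ell\rho_*/2}.$$
For small $c_\ell$ we have $C_1Kv\le\ell/4$. By (3.3), the right side is then at most $4(1+\ell^{-1})e^{-\ell c_1/(4v)}$. This is less than $1/2$ if $c_\ell$ is small enough, a contradiction.

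Lemma 2.1 now gives $\Gamma_1=0$. Under (A) and (B), $y^{-1}\ln(y\pi(y))$ is bounded below on $[2\alpha,\infty)$, so a suitable $K$ exists. ∎

## 4 Estimation of $\sigma_2^2$

For the larger variance, one construction works for both losses. For $m_2>2r+2$, put
$$b_1=\frac{2r}{m_2-2}EB_1^r,\qquad b_2=EB_1^{2r}\,EB_2^{-r-1},\qquad\delta_2^*=\Big(\delta_{02}^r+\frac{rb_1}{b_2}\delta_{01}^r\Big)^{1/r}.$$

**Theorem 4.1.** *Let $m_2>2r+2$. For every $t\ge0$ and $Q\in\mathcal Q$,*
$$G(\delta_2^*;t,Q)\ge G(\delta_2^*;t,Q_0)\ge\frac{\kappa rb_1^2}{b_2}\Big(e^{-rt}-\frac12e^{-2rt}\Big)>0.$$

**Proof:** Put $z=(rb_1/b_2)e^{-rt}$. Under entropy loss,
$$G=E\ln(1+ze^{-D}B_1/B_2)-z.$$
The logarithm is convex in $D$, and $ED=0$. By Jensen's inequality given $(B_1,B_2)$, the gain is smallest under $Q_0$. Using $\ln(1+y)\ge y-y^2/2$ gives $G\ge b_1z-b_2z^2/2$.

Under squared error loss,
$$G=2E\Big[\sqrt{A_2^2B_2^2+zA_1^2B_1^2}-A_2B_2\Big]-\kappa zEB_1^2.$$
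The square root is a norm in $(A_1,A_2)$, and $EA_1=EA_2=\kappa$. Its conditional mean is therefore at least $\kappa\sqrt{B_2^2+zB_1^2}$, with equality under $Q_0$. Using $\sqrt{1+y}\ge1+y/2-y^2/8$ gives $G\ge\kappa(b_1z-b_2z^2/4)$.

In both cases we used $EB_2^{-1}-1=2r/(m_2-2)$. Substituting the value of $z$ completes the proof. ∎

Thus a common mixing variable is least favourable for $\delta_2^*$. The next theorem shows that no safe estimator has an asymptotically larger maximal gain under $Q_0$.

**Theorem 4.2.** *As $m_1,m_2\to\infty$,*
$$\Gamma_2\sim\inf_QG(\delta_2^*;0,Q)\sim\frac{2\kappa r^3}{m_2^2}.$$

**Proof:** We have $b_1\sim2r/m_2$ and $b_2\to1$, so Theorem 4.1 gives the lower bound. For the upper bound, apply Theorem 2.5 to the fixed interval $I=[a,ae^2]$ with $a>1$. Here $\gamma(I)=r+1/(a-1)$. Let $a\to\infty$. ∎

## 5 Application to the multivariate $t$ distribution

Let $\Pi$ be the law of $\chi^2_\nu/\nu$, with $\nu>2r$. Each sample then has a multivariate $t$ distribution. For sample sizes $n_1,n_2$, we have $m_1=p(n_1-1)$ and $m_2=q(n_2-1)$.

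Conditions (A) and (B) hold with $\beta=\nu/2$. Gamma moments give $\alpha=(\nu-2r)/\nu$, which should replace the factor $\nu(\nu-2r)/4$ printed in Section 4 of Bajpai and Patra (2026). Theorems 3.2, 3.3 and 4.2 give the following.

**Corollary 5.1.** *Fix $\nu>2r$ and let $m_1,m_2\to\infty$.*

*(i) Under entropy loss,*
$$\Gamma_1\sim\frac{(\nu-2)^2}{2m_1^2(\ln m_1)^2},\qquad\Gamma_2\sim\frac2{m_2^2}.$$
*The second limit is attained by*
$$\delta_2^*=\frac{\nu-2}\nu\Big\{\frac{S_2}{m_2}+\frac{2(m_2-4)}{(m_1+2)m_2^2}S_1\Big\},$$
*which is safe whenever $m_2>4$.*

*(ii) Under squared error loss, $\Gamma_1=0$ for all large $m_1$, and*
$$\Gamma_2\sim\frac{16(\nu-4)}{(\nu-2)m_2^2}.$$

In the normal model, which is the limit as $\nu\to\infty$, the ordering helps at every sample size. The value of $m_1$ at which $\Gamma_1$ vanishes should therefore grow with $\nu$. We find its exact exponential rate.

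**Theorem 5.2.** *Consider squared error loss and fix $0<\eta<1$. For all sufficiently large $\nu$ and every $m_2\ge1$,*
$$\Gamma_1>0\ \text{ if }\ m_1\le(e/2)^{(1-\eta)\nu/2},\qquad\Gamma_1=0\ \text{ if }\ m_1\ge(e/2)^{(1+\eta)\nu/2}.$$

**Proof:** Put $\Psi(a)=\frac12(a^{-1}-1+\ln a)$, so that $e^{\nu\Psi(1/2)}=(e/2)^{\nu/2}$. Since $A=(\nu-4)/\chi^2_\nu$, the density of $\ln A$ at $\ln a$ is
$$\frac{x^{\nu/2}e^{-x}}{\Gamma(\nu/2)},\qquad x=\frac{\nu-4}{2a}.$$
By Stirling's formula this equals $e^{-\nu(\Psi(a)+o(1))}$, locally uniformly in $a$.

For $\nu\ge8$ and $a\le1/2$, we have $\Gamma(\nu/2)\le(\nu/2)^{\nu/2}\le x^{\nu/2}$. So Theorem 3.3 applies with $K=\nu/2$. Fix $\ell$ so small that $\max_{I_\ell}\Psi<(1+\eta)\Psi(1/2)$. Then (3.1) holds for large $\nu$ whenever $m_1\ge e^{(1+\eta)\nu\Psi(1/2)}$. This proves the second assertion.

For the first, fix $0<\gamma<1/4$ so small that $a_\gamma=(1+\gamma)/(2+\gamma)$ satisfies $\Psi(a_\gamma)>(1-\eta)\Psi(1/2)$. Chernoff's bound gives
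$$E[A^{-1};A<a_\gamma]=\frac\nu{\nu-4}P\Big(\chi^2_{\nu+2}>\frac{\nu-4}{a_\gamma}\Big)\le e^{-\nu(\Psi(a_\gamma)-o(1))}.$$
For large $\nu$ this is less than $\kappa v\gamma$ throughout the stated range of $m_1$. Fix such a $\nu>10$, and fix $m_1$ and $m_2$. Lemma 3.1 and Cauchy–Schwarz give positive finite constants $c_2,c_3$, independent of $Q$, such that
$$E[(Y_1^2-Y_1)(Y_1/Y_2)^\gamma]\ge c_2,\qquad E[Y_1^2(Y_1/Y_2)^{2\gamma}]\le c_3.$$
Consider
$$\delta=\delta_{01}\max\Big\{0,\ 1-\frac{c_2}{c_3}\Big(\frac{\delta_{01}}{\delta_{02}}\Big)^\gamma\Big\}.$$
Truncation at zero can only reduce the loss. With $z=(c_2/c_3)e^{-\gamma t}$, it follows that $G(\delta;t,Q)\ge2c_2z-c_3z^2>0$ for every $t$ and $Q$. ∎

## 6 Conclusions

For mixing laws satisfying (A), a gain of order $1/m$ from the ordering requires knowledge of how the two mixing variables are related. Without that knowledge, the best gain for the larger variance has order $m_2^{-2}$, and a power mean of the two BAEEs attains it asymptotically. Under the further condition (B), the two losses behave differently for the smaller variance. Entropy loss allows a gain of order $(m_1\ln m_1)^{-2}$, while squared error loss eventually allows none.

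These bounds cover all estimators, but they concern gains that hold uniformly in the means and the overall scale. They do not limit improvements confined to particular values of those parameters.
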